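# One learning rate or many: Measuring the gap on randomly rotated quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaSGD replaces the per-coordinate learning rates of Adam with a single global rate. Wang and Wiens support this choice with experiments on quadratics whose eigenvectors are uniformly random. We ask how much the best per-coordinate rates, chosen with full knowledge of the Hessian, can improve the condition number $K$ of such a problem in dimension $d$. For every spectrum the improvement is at most a factor $\pi^2/4+o(1)$, and this constant is sharp. For the log-uniform spectrum used in their experiments, the logarithm of the improvement is asymptotic to $\frac{4\sqrt2}{3}\log K/\sqrt{d\log(dK)}$ whenever $2\le K\le e^{o(d)}$. We also find the limit for larger $K$. Finally, a global rate can be exactly optimal. If the extreme eigenvalues have multiplicities $k$ and $l$, with $\log^2d\le k\le\sqrt d/\log^3d$, this happens above a sharp threshold at $kl=d/2$.

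## 1 Introduction

Adam (Kingma & Ba, 2015) keeps one learning rate for each parameter, whereas AdaSGD (Wang & Wiens, 2020) keeps one in total. Wang and Wiens compare the two on least squares problems with uniformly random eigenvectors and geometrically spaced eigenvalues. They see little difference, and they point out that random eigenvectors are rarely close to the coordinate axes.

This leaves two explanations. Good per-coordinate rates may not exist for these problems, or Adam may fail to find them. Lack of alignment does not decide between the two, since $d$ free parameters can be fitted to the irregularities of a few extreme eigenvectors. To our knowledge, the resulting gain has not been determined. Our contributions are as follows.

- We show that the largest gain over all spectra tends to $\pi^2/4\approx2.47$.
- We compute the gain for spectra with isolated edges and for spectra with crowded edges. Together these results cover the benchmark of Wang and Wiens for all $K\ge2$.
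- We locate a sharp threshold beyond which per-coordinate rates gain nothing. It depends on the *product* of the two edge multiplicities.

Section 2 sets up the problem and reviews earlier work. Section 3 states the results, and Section 4 applies them to the benchmark. The theorems are proved in **Appendices A–D**.

## 2 Preliminaries and Background

**Problem setup.** Consider a quadratic loss with Hessian $H=\sum_j\lambda_jq_jq_j^\top$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$ are deterministic and may depend on $d$. The matrix $(q_1,\dots,q_d)$ is uniform on the orthogonal group. Writing $\kappa$ for the condition number, define
$$K=\kappa(H),\qquad K^*=\inf_{D\succ0\text{ diagonal}}\kappa(D^{1/2}HD^{1/2}),\qquad \Gamma=K/K^*.$$
We call $\Gamma\ge1$ the *gain*. We measure distances from the two spectral edges by
$$x_j=\log(\lambda_1/\lambda_j),\qquad y_j=\log(\lambda_{d+1-j}/\lambda_d).$$

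Limits are as $d\to\infty$, and "w.h.p." means with probability tending to one. The symbols $o_P,O_P$ denote bounds in probability. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The $i$th row of $V$, viewed as a vector, is $V_i$.

**Optimization algorithms.** Suppose gradient descent uses the entries of $D$ as learning rates, with the overall scale tuned. Its convergence factor is $(\kappa-1)/(\kappa+1)$, where $\kappa=\kappa(D^{1/2}HD^{1/2})$. With tuned momentum, $\sqrt\kappa$ replaces $\kappa$ (Polyak, 1964). On ill-conditioned problems, the best fixed per-coordinate rates therefore give a speedup of $\Gamma$, or $\sqrt\Gamma$ with momentum.

**Diagonal preconditioning.** Forsythe and Straus (1955) and Bauer (1963) related optimal scaling to the moduli of the entries of the extreme eigenvectors. Our Lemma A.1 is a form of this classical duality. Jambulapati et al. (2020) and Qu et al. (2022) give algorithms for approximating $K^*$. Das et al. (2024) show that Adam can beat gradient descent on diagonally dominant Hessians. **We determine the size of $K^*$ when the eigenvectors are random.**

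**Random semidefinite programs.** The closest work is by Esfandiari and Hajiaghayi (2026). They find the first correction to the Max-Cut relaxation of a randomly rotated matrix whose spectral density vanishes at the edge with a positive exponent. Their proof uses water-filling weights, a Gaussian coupling, a resolvent correction and a Schur complement. Our Theorem 3.3 has the same architecture. **Our problem couples two edges, and the benchmark falls outside their hypotheses.** Its density does not vanish at the edges, its range may grow with $d$, and the error terms can have only logarithmic room. The other three theorems use different arguments.

**Ellipsoid fitting.** A random subspace of dimension $C\sqrt d$ supports, w.h.p., a positive semidefinite matrix with unit diagonal. This is the ellipsoid fitting problem of Saunderson et al. (2012), and the bound is due to Hsieh et al. (2023), Tulsiani and Wu (2023), and Bandeira et al. (2024). Applied at each edge, it implies $K^*\ge\lambda_k/\lambda_{d+1-l}$ when both $k,l\ge C\sqrt d$. **We show that one edge can compensate for the other, and we find the exact trade-off.**

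## 3 Main results – the gain from per-coordinate rates

**Theorem 3.1 (The gain has a universal ceiling).** *Let $d\ge2$ and $Z=\sum_i|q_{1,i}\,q_{d,i}|$. Almost surely, the supremum of $\Gamma$ over all spectra is $Z^{-2}$. Moreover, $\mathbb EZ=2/\pi$ and $\mathbb P(|Z-2/\pi|>u)\le2e^{-cdu^2}$ for an absolute $c>0$. Hence the supremum tends to $\pi^2/4$ in probability.*

With momentum, the corresponding speedup is at most $\pi/2+o(1)$. The ceiling is approached when both extreme eigenvalues are far from all the others. The next theorem allows them to have neighbors. For independent standard Gaussians $\xi_j$, put
$$\Psi(\bar x)=\sup_p\ \mathbb E\Big(\sum_jp_je^{-\bar x_j}\xi_j^2\Big)^{1/2},$$
where $p$ ranges over finitely supported probability vectors.

**Theorem 3.2 (Isolated edges give a constant gain).** *Suppose $x_j\to\bar x_j$ and $y_j\to\bar y_j$ in $[0,\infty]$ for each fixed $j$, and $\bar x_j,\bar y_j\to\infty$ as $j\to\infty$. Then $\Gamma\to\Psi(\bar x)^{-2}\Psi(\bar y)^{-2}$ in probability.*

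When the edges are crowded, many eigenvalues must be moved at once, and the rest of the spectrum pushes back. To quantify this, choose a cutoff $m$, set $n=d-2m$ and $\phi(x)=1/(e^x-1)$, and define
$$g_+=\frac1n\sum_{m<j\le d-m}\phi(x_j),\qquad g_-=\frac1n\sum_{m<j\le d-m}\phi(y_j),\qquad g=1+g_++g_-,$$
$$h=1+\frac1d\sum_{j=1}^d\big[\phi(x_{\max(j,m)})^2+\phi(y_{\max(j,m)})^2\big].$$
Define the levels $s,t>0$ by
$$\sum_j(s-x_j)_+=\sum_j(t-y_j)_+=1/g,$$
and let $\delta=\max(s,t)$.

**Theorem 3.3 (Crowded edges give a vanishing gain).** *If $m=o(\sqrt d)$ and $\delta=o(\min\{x_m,y_m,1/h\})$, then*
$$\log\Gamma=s+t-\frac g2\sum_j\big[(s-x_j)_+^2+(t-y_j)_+^2\big]+o_P(\delta).$$

The main term is at least $(s+t)/2$, so the formula is an asymptotic equivalence. Our last result describes when the gain disappears entirely.

**Theorem 3.4 (A global rate becomes exactly optimal at $kl=d/2$).** *Fix $\varepsilon\in(0,1/2)$. Let $\log^2d\le k\le\sqrt d/\log^3d$ and $1\le l\le d-k$.*

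1. *If $kl\ge(\frac12+\varepsilon)d$, then w.h.p. $K^*\ge\lambda_k/\lambda_{d+1-l}$ for all spectra simultaneously. In particular, $\Gamma=1$ when $\lambda_1$ and $\lambda_d$ have multiplicities $k$ and $l$.*
2. *If $kl\le(\frac12-\varepsilon)d$, then w.h.p. $\Gamma>1$ for every spectrum with these multiplicities.*

Replacing $H$ by $H^{-1}$ exchanges the roles of the two edges. The threshold depends neither on $K$ nor on the interior eigenvalues.

## 4 Lessons from the log-uniform benchmark

Wang and Wiens take $\lambda_j=\lambda_1K^{-(j-1)/(d-1)}$. With $L=\log K$ and $\Delta=L/(d-1)$, this means $x_j=y_j=(j-1)\Delta$. **Table 1** summarizes the outcome.

| Condition number | Gain $\Gamma$ |
|---|---|
| $K\ge2$ fixed | $1+\big(\frac{4\sqrt2}3+o_P(1)\big)\log K/\sqrt{d\log d}$ |
| $\log d\ll\log K\ll d$ | $1+\big(\frac{4\sqrt2}3+o_P(1)\big)\sqrt{(\log K)/d}$ |
| $\log K\sim\beta d$ | tends to a constant in $(1,\pi^2/4]$ |
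| $\log K\gg d$ | tends to $\pi^2/4$ |

*Table 1: What the best per-coordinate rates gain on the benchmark.*

### 4.1 When a global rate is enough

**Corollary 4.1.** *If $K\ge2$ and $\log K=o(d)$, then*
$$\log\Gamma=\Big(\frac{4\sqrt2}3+o_P(1)\Big)\frac{\log K}{\sqrt{d\log(dK)}}.$$

**Justification:** Take $m=\lfloor\sqrt d/(\log d)^{1/4}\rfloor$. Since $\phi(x)\le1/x$, we have $L(g-1)\le(1+o(1))\log d$. If $L\le\log^2d$, summing $\phi(x_j)\ge1/x_j-1/2$ over $m<j\le d/\log^2d$ gives the matching lower bound. In all cases, $Lg\sim L+\log d$.

Thus $g\Delta\to0$, and
$$s=t\sim\sqrt{2\Delta/g}\sim\frac{\sqrt2L}{\sqrt{d\log(dK)}}\to0.$$
We have $s/\Delta=O(\sqrt{d/\log d})=o(m)$, so $s=o(x_m)$. Also $h=1+O(1/(dm\Delta^2))$, so $sh=s+O(s/(Lx_m))\to0$. Theorem 3.3 therefore applies. Since $\sum_j(s-x_j)_+^2\sim s^3/(3\Delta)\sim2s/(3g)$, its main term is asymptotic to $4s/3$. ∎

### 4.2 When per-coordinate rates have an edge

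**Corollary 4.2.** *If $(\log K)/d\to\beta\in(0,\infty]$, then $\Gamma\to\Psi(0,\beta,2\beta,\dots)^{-4}>1$ in probability. For $\beta=\infty$ the limit is $\pi^2/4$.*

**Justification:** The limit is given by Theorem 3.2. By Jensen's inequality, the expectation defining $\Psi$ can approach $1$ only if $p_1\to1$. In that case it tends to $\mathbb E|\xi_1|=\sqrt{2/\pi}$. Hence $\Psi<1$. ∎

On this benchmark, a constant-factor improvement requires a condition number exponential in the dimension.

## 5 Conclusion

On randomly rotated quadratics, no per-coordinate learning rates can improve conditioning by more than a factor $\pi^2/4+o(1)$. On the AdaSGD benchmark the factor tends to one unless $K$ is exponentially large. With enough repeated eigenvalues at the edges, it equals one.

The results have limits. They concern fixed learning rates and exact gradients, so they do not describe the trajectory of Adam or the effect of gradient noise. Some spectra, including power laws, satisfy neither Theorem 3.2 nor Theorem 3.3, and for these we obtain only upper bounds on the gain. Theorem 3.4 does not cover bounded $k$ or the balanced case $k\asymp l$.

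## A Tools

We use standard concentration bounds for Gaussian vectors, quadratic forms and singular values (Vershynin, 2018), together with the following facts.

**(F1) Polar decomposition.** Let $U$ consist of $b=o(d)$ eigenvectors. There is $\Sigma\succ0$, independent of all the eigenvectors, such that $G=U\Sigma$ has independent $N(0,1/d)$ entries and $\|\Sigma-I\|=O_P(\sqrt{b/d})$. Given $G$, the other eigenvectors form a uniform basis of $U^\perp$. We write $\xi_i=\sqrt d\,G_i$.

**(F2) Chevet's inequality.** For a standard Gaussian matrix $X$,
$$\mathbb E\|AXA'\|\le\|A\|_F\|A'\|+\|A\|\|A'\|_F.$$
For a uniform orthonormal $n\times b$ frame $O$, the same bound holds with a factor $1.5/\sqrt n$ (Tropp, 2012, Theorem 1). If $b=o(n)$, polar decomposition and Gaussian concentration give
$$\|AO\|\le(1+o_P(1))\,n^{-1/2}\big(\|A\|_F+O_P(\sqrt b)\|A\|\big).$$

**(F3) Decoupling.** The off-diagonal part of an $n\times n$ matrix $M$ has norm at most $4\,\mathbb E_S\|M_{S,S^c}\|$, where $S$ is a uniform subset of size $\lfloor n/2\rfloor$.

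**(F4) Escape through a mesh** (Gordon, 1988). Let $T$ be a closed set of unit vectors with Gaussian width $\mathbb E\sup_{v\in T}\langle\xi,v\rangle\le\sqrt{n-1}-u$, where $u>0$. A uniform subspace of codimension $n$ meets $T$ with probability at most $3.5e^{-u^2/18}$.

**(F5) The sphere.** For a uniform unit vector $v\in\mathbb R^n$ and symmetric $M$,
$$\mathbb E(v^\top Mv)^2=\frac{(\operatorname{tr}M)^2+2\|M\|_F^2}{n(n+2)}.$$
A $1$-Lipschitz function of $v$ has variance at most $1/(n-1)$.

**Lemma A.1.** *For nonzero matrices $V,W$ with $d$ rows,*
$$\frac1\Gamma\ge\frac{\big(\sum_i\|V_i\|\|W_i\|\big)^2}{\operatorname{tr}(\lambda_1V^\top H^{-1}V)\ \operatorname{tr}(\lambda_d^{-1}W^\top HW)}.$$

*Proof.* The spectrum of $D^{1/2}HD^{1/2}$ lies in $[\nu,\mu]$ exactly when
$$\nu H^{-1}\preceq D\preceq\mu H^{-1}.\tag{1}$$
By Cauchy–Schwarz, the numerator is at most $\operatorname{tr}(V^\top DV)\operatorname{tr}(W^\top D^{-1}W)$. By (1), this is at most $(\mu/\nu)\operatorname{tr}(V^\top H^{-1}V)\operatorname{tr}(W^\top HW)$. Minimize over $D$. ∎

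The next lemma builds a diagonal matrix with a prescribed action on a few eigenvectors.

**Lemma A.2.** *In (F1), let $b=o(\sqrt d)$. Let $w\in\mathbb R^b$ satisfy $1\le\|w\|_1\le2$ and $\omega:=\|w\|_\infty\to0$. Put $\sigma=\|w\|_2$ and $\Omega=\operatorname{diag}(w)$. There is $R=\operatorname{diag}(r)$, a function of $G$, such that $\|R\|\to0$ and*

- *(a) $\|U^\top RU-\Omega\|=o_P(\omega)$ and $\|RU\|^2\le\sigma^2/2+o_P(\omega)$;*
- *(b) $d^{-1}\operatorname{tr}R=o_P(\omega)$ and $d^{-1}\operatorname{tr}R^2=\sigma^2/2+o_P(\omega)$;*
- *(c) $d^{-1}\sum_i(d\,U_i^\top\Omega U_i-\operatorname{tr}\Omega-2r_i)^2=o_P(\omega^2)$.*

*Proof.* We have $\sigma^2\le2\omega$, and $b/d=o(\omega)$ because $\omega\ge1/b$. Let
$$z_i=\tfrac12\sum_jw_j(\xi_{ij}^2-1),\qquad Z=\operatorname{diag}(z),\qquad r_i=z_i\mathbf 1\{|z_i|\le\sqrt\sigma\}.$$
Every fixed $L^p$ norm of $z_i$ is $O(\sigma)$. If $f$ is even in each coordinate, independence of the rows gives
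$$\mathbb E\big\|G^\top\operatorname{diag}(f(\xi_i))G-\operatorname{diag}\big(\mathbb E[f(\xi_1)\xi_{1j}^2]\big)\big\|_F^2=O(b^2/d)\,\|f\|_{L^4}^2.\tag{2}$$
Since $\mathbb E[z_1^2\xi_{1j}^2]=\sigma^2/2+2w_j^2$, this yields
$$\|RG\|^2\le\|ZG\|^2\le\sigma^2/2+o_P(\omega),\qquad \mathbb E\|ZG\|^2=O(\sigma^2).$$

The diagonal entries of $G^\top ZG$ have means $w_j$ and variances $O(\sigma^2/d)$. For the off-diagonal part, use (F3) and split $Z=Z_S+Z_{S^c}$ according to the index $j$. The columns $G_{S^c}$ are independent of $Z_SG_S$. So (F2) and the preceding moment bound, applied to $Z_S$, give $\mathbb E\|G_S^\top Z_SG_{S^c}\|=O(\sigma\sqrt{b/d})$. The term with $Z_{S^c}$ is symmetric. Hence
$$\|G^\top ZG-\Omega\|=O_P(\sigma\sqrt{b/d})=o_P(\omega).$$

Next, $|z_i-r_i|\le z_i^4/\sigma^{3/2}$ has $L^4$ norm $O(\sigma^{5/2})=o(\omega)$. By (2) we may replace $Z$ by $R$, and $U=G\Sigma^{-1}$ gives (a). Chebyshev's inequality gives (b).

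For (c), let $M=\Sigma\Omega\Sigma-\Omega$. Then $2z_i-(d\,U_i^\top\Omega U_i-\operatorname{tr}\Omega)=d\,U_i^\top MU_i$. Both $\operatorname{tr}M=2d^{-1}\operatorname{tr}Z$ and $\|M\|_F$ are $O_P(\sigma\sqrt{b/d})$. Apply (F5) conditionally on $\Sigma$. ∎

## B The ceiling and isolated edges

**Proof of Theorem 3.1.** Lemma A.1 with $V=q_1$ and $W=q_d$ gives $\Gamma\le Z^{-2}$. For the spectrum $(T,1,\dots,1,1/T)$ and fixed $D$,
$$\kappa(D^{1/2}HD^{1/2})/K\to(q_1^\top Dq_1)(q_d^\top D^{-1}q_d)\qquad\text{as }T\to\infty.$$
The choice $D_{ii}=|q_{d,i}/q_{1,i}|$ makes this equal to $Z^2$.

The pair $(q_{1,i},q_{d,i})$ consists of two coordinates of a uniform unit vector. Writing a standard Gaussian vector in polar form gives $2/\pi=\mathbb E|\xi_1\xi_2|=d\,\mathbb E|q_{1,i}q_{d,i}|$. Finally, $Z$ is $\sqrt2$-Lipschitz in the eigenbasis and is unchanged by column sign flips. Concentration on $SO(d)$ gives the tail bound. ∎

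**Proof of Theorem 3.2.** Write $\Psi=\Psi(\bar x)$ and $\Psi'=\Psi(\bar y)$. For finitely supported $p,p'$, let $V$ and $W$ have columns $(p_je^{-x_j})^{1/2}q_j$ and $(p_j'e^{-y_j})^{1/2}q_{d+1-j}$. Both traces in Lemma A.1 equal one. By (F1), the law of large numbers and optimization over $p,p'$, we get $1/\Gamma\ge(\Psi\Psi')^2-o_P(1)$.

For the converse, fix $\eta\in(0,1)$ and choose $k$ with $e^{-\bar x_{k+1}},e^{-\bar y_{k+1}}<\eta^3$. Let $X=\sum_{j\le k}p_je^{-\bar x_j}\xi_j^2$, where $p$ maximizes $\mathbb E(\eta^2+X)^{1/2}$ on the simplex. With $f_0=(\eta^2+X)^{-1/2}$, first-order optimality gives
$$e^{-\bar x_j}\,\mathbb E[f_0\xi_j^2]\le\mathbb E[f_0X]\le\mathbb E[1/f_0]\le\Psi+\eta\qquad(j\le k).$$
Put $f=\max(f_0,\eta)\in[\eta,1/\eta]$, and define $f'$ in the same way from $\bar y$.

Apply (F1) to the $k$ top and $k$ bottom eigenvectors, and split $\xi_i=(\xi_i^+,\xi_i^-)$ accordingly. Take $D_{ii}=f(\xi_i^+)/f'(\xi_i^-)$, so that $\|D^{\pm1}\|\le\eta^{-2}$. The matrix $(q_j^\top Dq_{j'})_{j,j'\le k}$ converges in probability to $\mathbb E[1/f']\operatorname{diag}(\mathbb E[f\xi_j^2])$. Since
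$$H/\lambda_1\preceq\sum_{j\le k}e^{-x_j}q_jq_j^\top+e^{-x_{k+1}}I,$$
it follows that
$$\|D^{1/2}HD^{1/2}\|/\lambda_1\le(\Psi+2\eta)(\Psi'+2\eta)+\eta+o_P(1).$$
The same bound holds for $\lambda_d\|D^{-1/2}H^{-1}D^{-1/2}\|$. Multiply the two bounds and let $\eta\to0$. ∎

## C Crowded edges: proof of Theorem 3.3

### C.1 Setup

The probability vectors $p_j=g(s-x_j)_+$ and $p_j'=g(t-y_j)_+$ are supported on $j\le m$ for large $d$. Let $U$ hold the $m$ top and $m$ bottom eigenvectors. Let $B$ hold the other $n$, which we call the bulk.

Apply Lemma A.2 with $w=(p,-p')$, so that $\omega=g\delta$. Cauchy–Schwarz gives $g^2=O(h)$, so $\omega^2=o(\delta)$. Recall also that $m/d=o(g\delta)$. Put
$$E=R/g,\qquad \alpha=\sigma^2/(2g^2)\le\delta/g.$$
We must show that $\log\Gamma=s+t-g\alpha+o_P(\delta)$. The lemma gives $g\|E\|\to0$ and
$$\begin{aligned}
\|U^\top EU-\Omega/g\|&=o_P(\delta),&\|EU\|^2&\le\alpha+o_P(\delta/g),\\
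d^{-1}\operatorname{tr}E&=o_P(\delta),&d^{-1}\operatorname{tr}E^2&=\alpha+o_P(\delta/g).
\end{aligned}\tag{3}$$

Let $A$ be any of the three positive diagonal matrices whose squared entries, matched to the columns of $B$, are $\phi(x_j)$, $\phi(y_j)$ or $1+\phi(y_j)$. Then $\bar g:=\|A\|_F^2/n\le g$ and $\delta\|A\|^2\to0$. We claim that
$$\|AB^\top EU\|^2\le\bar g\alpha+o_P(\delta),\qquad\|AB^\top EBA\|=o_P(1).\tag{4}$$

Condition on $G$. We can write $B^\top EU=OT$, where $O$ is a uniform $n\times2m$ frame and $\|T\|\le\|EU\|$. Since $\|A\|^2m/d=o(g)$, (F2) gives $\|AO\|^2\le\bar g+o_P(g)$. This proves the first bound.

For the second, the diagonal entries of $B^\top EB$ have mean $(\operatorname{tr}E-\operatorname{tr}U^\top EU)/n=o_P(\delta)$ and variance at most $2\|E\|_F^2/n^2$. Since $\sum_jA_{jj}^4=O(dh)$, the diagonal part of $AB^\top EBA$ has norm $o_P(1)+O_P(\sqrt{h\delta})=o_P(1)$.

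For the off-diagonal part, use (F3). Apply (F2) first to $B_{S^c}$ given $B_S$, and then to $B_S$. This bounds the expected norm by
$$\frac Cn\big(\|A\|\|A\|_F\|E\|_F+\|A\|_F^2\|E\|\big)=O_P\big(\|A\|\sqrt\delta+g\|E\|\big)=o_P(1).$$
This proves (4).

### C.2 Learning rates that achieve the gain

Fix $\eta>0$ and take
$$D=I-E,\qquad u=s-g_+\alpha-\eta\delta,\qquad v=t-(1+g_-)\alpha-\eta\delta.$$
We verify (1) with $\mu=\lambda_1e^{-u}$ and $\nu=\lambda_de^v$.

In the eigenbasis, $\mu H^{-1}-D$ is $\operatorname{diag}(e^{x_j-u}-1)$ plus the matrix of $E$. At the top indices,
$$e^{x_j-u}-1+(s-x_j)_+\ge s-u.$$
At the bottom indices, $e^{x_j-u}-1\gg\delta$. By (3), the block on $U$ is therefore at least $(g_+\alpha+\eta\delta-o_P(\delta))I$.

In the bulk, $e^{x_j-u}-1=(1+o(1))/\phi(x_j)$ uniformly. By (4) with $A_{jj}^2=\phi(x_j)$, the bulk block is at least $(1-o_P(1))A^{-2}$. Taking the Schur complement subtracts at most $(g_+\alpha+o_P(\delta))I$ from the block on $U$. Hence $D\preceq\mu H^{-1}$ w.h.p.

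Similarly, $D-\nu H^{-1}$ is $\operatorname{diag}(1-e^{v-y_j})$ minus the matrix of $E$. At the bottom indices,
$$1-e^{v-y_j}+(t-y_j)_+\ge t-v-O(\delta^2),$$
and at the top indices $1-e^{v-y_j}\gg\delta$. In the bulk, $1-e^{v-y_j}=(1+o(1))/(1+\phi(y_j))$. The same argument, with $\bar g=1+g_-$, gives $D\succeq\nu H^{-1}$ w.h.p.

Thus $\log\Gamma\ge u+v=s+t-g\alpha-2\eta\delta$ w.h.p.

### C.3 No learning rates do better

Let $V_0$ and $W_0$ have columns $\sqrt{p_j}\,q_j$ and $\sqrt{p_j'}\,q_{d+1-j}$ for $j\le m$. With sums over $m<j\le d-m$, put
$$P_+=\sum\phi(x_j)q_jq_j^\top,\qquad P_-=\sum\phi(y_j)q_{d+1-j}q_{d+1-j}^\top,$$
$$V=V_0-P_+EV_0,\qquad W=W_0+P_-EW_0.$$
Then $\|V\|_F\ge1$, and by (4),
$$\begin{aligned}
\operatorname{tr}(\lambda_1V^\top H^{-1}V)-\|V\|_F^2&=\sum_jp_j(e^{x_j}-1)+\|P_+^{1/2}EV_0\|_F^2\\
&\le\langle p,x\rangle+g_+\alpha+o_P(\delta).
\end{aligned}$$
The analogous bound holds for $W$. Also, $\langle p,x\rangle+\langle p',y\rangle=s+t-2g\alpha$.

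Let $\rho(V)_i=\sqrt d\,\|V_i\|$, and let $\vartheta$ be the angle between $\rho(V)$ and $\rho(W)$. Lemma A.1 gives
$$\log\Gamma\le s+t-(g+1)\alpha-\log\cos^2\vartheta+o_P(\delta).$$
It remains to prove that $\sin^2\vartheta\le\alpha+o_P(\delta)$. For vectors in $\mathbb R^d$, write $f\approx f'$ if $d^{-1}\|f-f'\|_2^2=o_P(\delta)$.

*Step 1: isolate the noise.* Let $F=EV_0$. By (3), $\|F\|^2=O_P(\delta^2)$ and $\|F\|_F^2=O_P(\delta/g)$. Given $G$, choose an $m$-dimensional subspace of $U^\perp$ containing the columns of $(I-UU^\top)F$. Let $\Pi$ be its projector, and let $\mathcal S$ be its orthogonal complement in $U^\perp$. Then
$$P_+F=g_+F-g_+UU^\top F+\Pi(P_+-g_+I)\Pi F+N,$$
where $N$ is the projection of $P_+F$ onto $\mathcal S$.

The second term has squared Frobenius norm $O_P(g^2\delta^2)=o_P(\delta)$. In an orthonormal basis of the range of $\Pi$, each entry of $P_+-g_+I$ has second moment $O(h/d)$. So the third term has squared Frobenius norm $O_P(m^2h\delta^2/d)=o_P(\delta)$. Therefore
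$$\rho(V)\approx\rho(V_1-N),\qquad V_1=(I-g_+E)V_0.$$
By (F2) and the definition of $h$, $\|P_+\Pi\|^2=O_P(h)$. Consequently
$$\|N\|^2=o_P(\delta),\qquad\tau:=d\|N\|_F^2/\dim\mathcal S=o_P(1/g).$$

*Step 2: average over the noise.* Given $G$, rotations of $\mathcal S$ fix $F$ and preserve the law of $P_+$. We may therefore apply an independent uniform rotation of $\mathcal S$ to $N$. Its $i$th row then has the law of $\theta_iN^\top v$. Here $v$ is a uniform unit vector in $\mathcal S$, and $\theta_i$ is the length of the projection of the $i$th coordinate vector onto $\mathcal S$.

With respect to this rotation, $\rho(V_1-N)_i$ has second moment $\rho(V_1)_i^2+\tau\theta_i^2$. By (F5), its variance is $O(\|N\|^2)$. Any nonnegative $X$ satisfies $\mathbb E(X-\sqrt{\mathbb EX^2})^2\le2\operatorname{Var}X$. Hence, coordinatewise,
$$\rho(V)\approx\big(\rho(V_1)^2+\tau\theta^2\big)^{1/2}.$$

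*Step 3: linearize.* Put $a_i=\rho(V_0)_i^2-1$. For a standard Gaussian $\xi\in\mathbb R^d$, the variable $a_i$ has the law of the conditional expectation of $\sum_j(p_j-1/d)\xi_j^2$ given $\xi/\|\xi\|$. Jensen's inequality gives $\mathbb Ea_i^4=O(\sigma^4)$.

We have $\rho(V_1)_i^2=(1+a_i)(1-g_+r_i/g)^2$. Factor out $1+\tau$, and use $|\sqrt{1+z}-1-z/2|\le z^2/2$ for $z\ge-1$. The error at coordinate $i$ is
$$O\big(a_i^2+r_i^2+\tau(|a_i|+|r_i|+1-\theta_i^2)\big).$$
Since $\sum_i(1-\theta_i^2)=3m$, its mean square is $O_P(\sigma^4+\tau^2\sigma^2+\tau^2m/d)=o_P(\delta)$. Arguing in the same way for $W$, with $a'$ and $\tau'$ defined analogously, we obtain
$$\frac{\rho(V)}{\sqrt{1+\tau}}\approx\mathbf 1+\frac a2-\frac{g_+}gr,\qquad\frac{\rho(W)}{\sqrt{1+\tau'}}\approx\mathbf 1+\frac{a'}2+\frac{g_-}gr.$$
Both vectors have mean square $1+o_P(1)$. By Lemma A.2(c), $(a-a')/2\approx r$, so their difference is $\approx r/g$. By (3), this has mean square $\alpha+o_P(\delta)$. Hence $\sin^2\vartheta\le\alpha+o_P(\delta)$. ∎

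## D Exact optimality: proof of Theorem 3.4

### D.1 Two lemmas

**Lemma D.1.** *Let $\sqrt d\ll b\ll d$ and fix $\gamma>0$. Let $E$ be a deterministic diagonal matrix with $\|E\|\to0$, $\operatorname{tr}E=o(b)$ and $\operatorname{tr}E^2=(\gamma^2+o(1))b$. Let $\mathcal L$ be a uniform subspace of dimension at most $b$, inside a fixed subspace of codimension $o(b)$. Then*
$$\max_{v\in\mathcal L,\ \|v\|=1}|v^\top Ev|\le(2\gamma+o_P(1))\,b/d.$$

*Proof.* Fix $\eta>0$. Let $T$ be the set of unit vectors in the fixed subspace with $v^\top Ev\ge(2+\eta)\gamma b/d$. Put $M=I-E/\gamma$, so that $\operatorname{tr}M^{-1}=d+b+o(b)$. Since $\langle\xi,v\rangle^2\le(\xi^\top M^{-1}\xi)(v^\top Mv)$, the squared Gaussian width of $T$ is at most
$$(d+b+o(b))\big(1-(2+\eta)b/d\big)\le d-(1+\eta-o(1))b.$$
The codimension of $\mathcal L$ in the fixed subspace is at least $d-b-o(b)$. So (F4) applies with $u$ of order $\eta b/\sqrt d\to\infty$. Repeat the argument with $-E$. ∎

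For a subspace $\mathcal L\subset\mathbb R^d$, let $\mathcal C(\mathcal L)$ be the convex cone of diagonals of positive semidefinite matrices with range in $\mathcal L$. The next lemma holds for all small targets at once, so it can correct errors that depend on $\mathcal L$.

**Lemma D.2.** *Fix $C_0$, and let $\mathcal L$ be a uniform subspace of dimension $b\gg\sqrt d\log^2d$. W.h.p., $\mathbf 1+e\in\mathcal C(\mathcal L)$ for every $e$ with $\|e\|_\infty\le C_0\sqrt{(\log d)/b}$.*

*Proof.* Realize $\mathcal L$ as the range of a standard Gaussian $d\times b$ matrix with rows $\xi_i$, and put $\hat\xi_i=\xi_i/\|\xi_i\|$. W.h.p. $\|\xi_i\|^2/b=1+O(\sqrt{(\log d)/b})$ for all $i$. After enlarging $C_0$, it suffices to show that every such $e$ lies in the compact convex set
$$\big\{(\hat\xi_i^\top Y\hat\xi_i-1)_{i\le d}:\ Y\succeq0,\ \operatorname{tr}Y=b\big\}.$$
The support function of this set at $f$ is $b\lambda_{\max}(X)$, where $X=\sum_if_i(\hat\xi_i\hat\xi_i^\top-I/b)$. Since $X$ is traceless, this is at least $\|X\|_*/2$.

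An off-diagonal block of $X$ is $\Xi^\top\operatorname{diag}(f_i/\|\xi_i\|^2)\Xi'$, where $\Xi,\Xi'$ are independent Gaussian $d\times\lfloor b/2\rfloor$ matrices. Let $u=\lfloor c_1b/\log d\rfloor$ for a small constant $c_1$. We show that w.h.p.
$$\|\Xi^\top\operatorname{diag}(f)\Xi'\|_*\ge c\,u^{3/2}d^{-1/2}\|f\|_1\qquad\text{for all }f.\tag{5}$$
This suffices, because $u^{3/2}/(b\sqrt d)\gg\sqrt{(\log d)/b}$.

Normalize $\|f\|_1=1$. Following Rudelson and Vershynin (2008), we treat nearly sparse vectors separately. By a union bound, w.h.p. every set of at most $4u$ rows of $\Xi$ or $\Xi'$ has all singular values in $[\sqrt b/2,\sqrt b]$. If the $4u$ largest moduli of $f$ sum to at least $0.9$, the left side of (5) is at least $0.9b/4-0.1b=b/8$, which is enough.

Otherwise there is $j>4u$ such that the $j$th largest modulus $t$ satisfies $t\ge1/(20\sqrt{jd})$. Fix such an $f$, and let $M$ be the upper left $u\times4u$ block of the matrix in (5). Given $\Xi$, its columns are independent Gaussians. Their covariance dominates $t^2$ times a Wishart matrix with $j$ degrees of freedom. Thus $\det(MM^\top)$ stochastically dominates
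$$t^{2u}\prod_{i=0}^{u-1}\chi^2_{j-i}\,\chi^2_{4u-i},$$
with independent factors. Using $\mathbb E(\chi_N^2)^{-u}\le(N-2u)^{-u}$, we get
$$\mathbb E\det(MM^\top)^{-u}\le(t^2ju/4)^{-u^2}.$$
By Markov's inequality and the AM–GM inequality, with probability at least $1-2^{-u^2}$,
$$\|M\|_*\ge u\det(MM^\top)^{1/(2u)}\ge ut\sqrt{ju/8}\ge c\,u^{3/2}d^{-1/2}.$$
These vectors $f$ have a $(1/d)$-net in $\ell_1$ of size at most $(3d)^d=2^{o(u^2)}$. The left side of (5) is $b$-Lipschitz in $\ell_1$, so the net error is at most $1=o(u^{3/2}d^{-1/2})$. A union bound proves (5). ∎

### D.2 Below the threshold

Let $U$ hold the top $k$ eigenvectors, and apply Lemma A.2 with $w_j=1/k$. It gives
$$\lambda_{\min}(U^\top RU)=\frac{1+o_P(1)}k,\qquad\operatorname{tr}R=o_P(d/k),\qquad\operatorname{tr}R^2=(1+o_P(1))\frac d{2k}.$$
Let $W$ hold the bottom $l$ eigenvectors. Given $G$, apply Lemma D.1 in $U^\perp$ with $b=(\frac12-\varepsilon)d/k$ and $\gamma=(1-2\varepsilon)^{-1/2}$. We obtain
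$$\lambda_{\max}(W^\top RW)\le\frac{\sqrt{1-2\varepsilon}+o_P(1)}k.$$
Suppose the extreme eigenvalues have multiplicities $k$ and $l$, and take $D=I-\eta R$. By first-order perturbation theory, the right derivative of $\log\kappa(H^{1/2}DH^{1/2})$ at $\eta=0$ is
$$\lambda_{\max}(W^\top RW)-\lambda_{\min}(U^\top RU).$$
This is negative w.h.p., which proves part 2.

### D.3 Above the threshold

Keep $U$ as above. Let $\mathcal L$ be the span of the bottom $b=\lceil(1+\varepsilon)d/(2k)\rceil\le l$ eigenvectors. Then $\sqrt d\log^2d\ll b\ll d$. Put $a_i=d\|U_i\|^2/k-1$.

It suffices to prove that $\mathbf 1+a\in\mathcal C(\mathcal L)$ w.h.p. In that event, some $W$ with columns in $\mathcal L$ has the same row norms as $U$. Lemma A.1 with $V=U$ then gives $K^*\ge\lambda_k/\lambda_{d+1-l}$ for every spectrum.

*Step 1: choose weights.* We have $\sum_ia_i=0$ and $\|a\|_\infty=O_P(\sqrt{(\log d)/k})=o_P(1)$. Lemma A.2(b,c) gives $\|a\|_2^2=(2+o_P(1))d/k$. Fix $\eta>0$ with
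$$\gamma:=(1+\eta)/\sqrt{1+\varepsilon}<1,$$
and set $f_i=(1+(1+\eta)a_i)^{-1/2}-1$. Then
$$\|f\|_\infty=o_P(1),\qquad\|f\|_2^2=(\gamma^2+o_P(1))b,\qquad\bar f:=d^{-1}\textstyle\sum_if_i=O_P(b/d).$$

Realize $\mathcal L$ as the range of $(I-UU^\top)\Xi$, where $\Xi$ is a standard Gaussian $d\times b$ matrix independent of $U$, with rows $\xi_i$. Define
$$A=\sum_if_i(\xi_i\xi_i^\top-I)=\Xi^\top\operatorname{diag}(f_i-\bar f)\,\Xi+\bar f\,(\Xi^\top\Xi-dI).$$
Lemma D.1, applied to the range of $\Xi$, and $\|\Xi^\top\Xi-dI\|=o_P(d)$ together give $\|A\|\le(2\gamma+o_P(1))b$.

*Step 2: choose a resolvent.* Fix $z_0\in(2\gamma,1+\gamma^2)$. For $z\in[z_0,4]$, put
$$M=zbI+A,\qquad M_i=M-f_i\xi_i\xi_i^\top,\qquad\psi(z)=\operatorname{tr}M^{-1}.$$
W.h.p. all these matrices have spectrum in $[cb,Cb]$, for positive constants $c,C$. Given $U$, the matrix $M_i$ is independent of $\xi_i$.

Let $\zeta=\sqrt{(\log d)/b}$. Apply concentration of Gaussian quadratic forms, with a union bound over $i$ and over a grid of mesh $1/d$ in $z$. W.h.p., for all $i$ and $z$,
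$$\xi_i^\top M_i^{-j}\xi_i=(1+O(\zeta))\operatorname{tr}M^{-j}\qquad(j=1,2).\tag{6}$$
Here we used interlacing, by which the rank-one change from $M_i$ to $M$ alters each trace by a factor $1+O(1/b)$. The Sherman–Morrison formula gives
$$M^{-1}\xi_i=\frac{M_i^{-1}\xi_i}{1+f_i\,\xi_i^\top M_i^{-1}\xi_i}.\tag{7}$$

Substitute (6) and (7) into the identity
$$b=\operatorname{tr}(M^{-1}M)=zb\psi+\sum_if_i\big(\xi_i^\top M^{-1}\xi_i-\psi\big).$$
Since $\zeta\|f\|_1=O_P(\sqrt{d\log d})=o_P(b)$, we obtain
$$z=1/\psi+\gamma^2\psi+o_P(1).$$
For $\psi\le1$, we have $1/\psi+\gamma^2\psi\ge1+\gamma^2>z_0$. Hence $\psi(z_0)>1$ w.h.p. The bound on $\|A\|$ gives $\psi(4)<1$. By continuity, we can choose $z$ with $\psi(z)=1$.

*Step 3: fit the diagonal.* For this $z$, equations (6) and (7) give
$$\frac{\|M^{-1}\xi_i\|^2}{\operatorname{tr}M^{-2}}=\frac{1+O(\zeta)}{(1+f_i)^2}=1+(1+\eta)a_i+O(\zeta).$$
The vectors $M^{-1}\xi_i$ are the rows of $\Xi M^{-1}$, and their norms are of order $b^{-1/2}$. Multiplying on the left by $I-UU^\top$ puts the columns in $\mathcal L$. W.h.p. it changes each row by at most
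$$\|U_i\|\,\|U^\top\Xi\|\,\|M^{-1}\|=O\big(\sqrt{k/d}\,/\sqrt b\big)=O(1/b).$$
Therefore $\mathbf 1+(1+\eta)a+e\in\mathcal C(\mathcal L)$ for some $e$ with $\|e\|_\infty=O(\zeta)$.

By Lemma D.2, $\eta\mathbf 1-e\in\mathcal C(\mathcal L)$ as well. The sum of these two vectors is $(1+\eta)(\mathbf 1+a)$, so $\mathbf 1+a\in\mathcal C(\mathcal L)$. This proves part 1. ∎
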